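# A Short Proof of Consistency for Nodewise Estimates of Large Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caner, Ulasan, Callot and Önder (2017) show that the nodewise regression estimate of the variance of a large portfolio is ratio consistent, even with more assets than observations. Their proof imports an error bound for the inverse covariance matrix. That bound is usually obtained by analyzing regression coefficients and residual variances separately and then recombining them. We give a self-contained proof without this separation. The idea is to multiply a row of the true inverse by the *estimated* residual variance before comparing it with the fitted coefficients. One inequality then controls the whole row, and the residual variance is read off from one coordinate. The rate and the sparsity condition are unchanged, and the only probabilistic tool is Bernstein's inequality. The results on Markowitz variance, portfolio weights and risk also follow, the last two with better rates.

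*Keywords:* high-dimensionality, nodewise regression, precision matrix, minimum variance portfolio

*JEL Classification:* C13, C55, G11

## 1 Introduction

The variance of an optimal portfolio depends on the inverse $\Theta$ of the covariance matrix of excess returns. With $p$ assets and $n<p$ observations, the sample covariance matrix has no inverse. Caner et al. (2017) use instead the nodewise regression estimator $\hat\Theta$ of Meinshausen and Bühlmann (2006) and van de Geer et al. (2014). Their main result is Theorem 3.1, with Theorem 3.2 as its Markowitz counterpart. It says that the estimated portfolio variance has relative error $O_p(s\sqrt{\log p/n})$, where $s$ bounds the number of nonzero entries in a row of $\Theta$.

Almost all of the difficulty lies in a bound on the rows of $\hat\Theta-\Theta$, which they quote from Theorem 2.4 of van de Geer et al. (2014). Row $j$ of $\hat\Theta$ is a quotient, with lasso coefficients $\hat\gamma_j$ in the numerator and a residual variance $\hat\tau_j^2$ in the denominator. The proofs known to us compare each part with its population value, $\gamma_j$ or $\tau_j^2$. They have four steps:

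1. Prove a lasso oracle inequality for $\hat\gamma_j-\gamma_j$.
2. Show that $\|\gamma_j\|_1=O(\sqrt s)$.
3. Expand $\hat\tau_j^2-\tau_j^2$, bound each term at the finer rate $\sqrt{s\log p/n}$, and pass to reciprocals.
4. Recombine the pieces through
$$\|\hat\Theta_j-\Theta_j\|_1\le \hat\tau_j^{-2}\|\hat\gamma_j-\gamma_j\|_1+(1+\|\gamma_j\|_1)\,|\hat\tau_j^{-2}-\tau_j^{-2}|.$$

This paper removes steps 2–4. We apply the argument of step 1 to a different vector,
$$h=\hat C_j-\hat\tau_j^2\,\Theta_j ,$$
where $\hat C_j$ has entries $1$ and $-\hat\gamma_j$. The target $\hat\tau_j^2\Theta_j$ is random. However, it has the support of $\Theta_j$, and its scale enters the noise only through the trivial bound of a residual variance by a total variance. Once $h$ is small, the proof is over: its $j$th coordinate keeps $\hat\tau_j^2$ away from zero, and $h/\hat\tau_j^2$ is exactly $\hat\Theta_j-\Theta_j$.

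We keep the model assumptions of Caner et al. (2017) and recover their Theorems 3.1–3.6. We make explicit a lower bound on the tuning parameters, which their proof inherits from the result it quotes. Without some lower bound the theorem is false. We do not treat their extensions to bounded moments or their remarks on what happens when the sparsity assumption fails.

The other ingredients of our proof come from earlier work. The first order identity (2.4) is in van de Geer et al. (2014) and Janková and van de Geer (2017). Confining a lasso error to a cone is standard; see Bickel et al. (2009), and Sun and Zhang (2012) for a derivation from the first order conditions. Passing between population and sample quadratic forms on the cone by an entrywise bound is also standard; see van de Geer and Bühlmann (2009). Caner and Kock (2018) use this shortcut for nodewise regression, within the four-step scheme.

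The closest idea is the columnwise estimator of Liu and Luo (2015). It minimizes an $\ell_1$-penalized quadratic function and involves no residual variance. Zhao (2026) analyzes that program by the cone argument. A nodewise row is itself the solution of an optimization problem; see Voltarelli and Oliveira (2026, Lemma 12). Indeed, (2.4) shows that it solves a program of the Liu–Luo type, with unpenalized diagonal and penalty level $\lambda_j/\hat\tau_j^2$. That level depends on the residual variance, which still has to be controlled. Our contribution is the choice of $h$, which controls the row and the residual variance together. We have not seen this choice elsewhere.

Section 2 describes the estimator and states the row bound. Section 3 gives the portfolio results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B discusses two boundary cases. For a vector, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $e_j$ for the $j$th unit vector and $1_p$ for the vector of ones. For $m=1,2$, put $\|Y\|_{\psi_m}=\inf\{t>0: E\exp(|Y|^m/t^m)\le2\}$.

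## 2 The Nodewise Lasso

### 2.1 Method

Let $r_1,\dots,r_n\in\mathbb R^p$ be excess returns with mean $\mu$ and covariance matrix $\Sigma$. Let $\Theta=\Sigma^{-1}$, and write its $j$th row as a column vector $\Theta_j$. Let $\hat\mu$ be the sample mean and let $X$ be the $n\times p$ matrix with rows $(r_t-\hat\mu)'$. The sample covariance matrix is $\hat\Sigma=X'X/n$. The regressions use demeaned returns, as equation (2.7) of Caner et al. (2017) requires.

Denote column $j$ of $X$ by $X_j$ and the remaining columns by $X_{-j}$. For $\lambda_j>0$, take any
$$\hat\gamma_j\in\arg\min_{\gamma\in\mathbb R^{p-1}}\left\{\|X_j-X_{-j}\gamma\|_2^2/n+2\lambda_j\|\gamma\|_1\right\},\tag{2.1}$$
and set
$$\hat\tau_j^2=\|X_j-X_{-j}\hat\gamma_j\|_2^2/n+\lambda_j\|\hat\gamma_j\|_1.\tag{2.2}$$
Let $\hat C_j\in\mathbb R^p$ have $1$ in position $j$ and $-\hat\gamma_{jk}$ in position $k\ne j$. The $j$th row of $\hat\Theta$ is $\hat\Theta_j=\hat C_j/\hat\tau_j^2$.

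We need two consequences of these definitions. First, $\hat\tau_j^2$ is at most the minimum in (2.1), so comparison with $\gamma=0$ gives
$$0\le\hat\tau_j^2\le\hat\Sigma_{jj}.\tag{2.3}$$
Second, the first order conditions of (2.1) read $(\hat\Sigma\hat C_j)_k=-\lambda_jz_k$ for $k\neq j$, where $|z_k|\le1$ and $z_k\hat C_{jk}=|\hat C_{jk}|$. Hence $(\hat\Sigma\hat C_j)_j=\hat C_j'\hat\Sigma\hat C_j+\lambda_j\|\hat\gamma_j\|_1=\hat\tau_j^2$. With $z_j=0$, these equations become
$$\hat\Sigma\hat C_j=\hat\tau_j^2e_j-\lambda_jz.\tag{2.4}$$

### 2.2 Asymptotics

Put $\delta_n=\sqrt{\log p/n}$. Let $s$ be the largest number of nonzero entries in a row of $\Theta$, and let $K\ge1$ be a constant. We let $p\to\infty$ with $n$. Appendix B covers the easier case of bounded $p$.

**Assumption 1.** *The $r_t$ are iid, $\|\mu\|_\infty\le K$, and $\|u'(r_t-\mu)\|_{\psi_2}\le K\|u\|_2$ for all $u\in\mathbb R^p$.*

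**Assumption 2.** *$s\delta_n\to0$.*

**Assumption 3.** *The eigenvalues of $\Sigma$ lie in $[1/K,K]$.*

These are Assumptions 1–3 of Caner et al. (2017) with the constants named. As there, sub-Gaussianity of the return vector is meant in the sense of van de Geer et al. (2014, condition B1). Our $s$ counts the diagonal, so it equals $1+\max_js_j$ in their notation. This matters only for diagonal $\Theta$, where their rate must be read with $1$ in place of $0$.

The data enter the row bound through the single number
$$\varepsilon=\max\left\{\|\hat\Sigma-\Sigma\|_\infty,\ \|\hat\Sigma\Theta-I_p\|_\infty\right\}.$$
The first lemma is deterministic and is the core of the paper.

**Lemma 2.1.** *Let Assumption 3 hold. If $4K\varepsilon\le\lambda_j\le 1/(8Ks)$, then $\hat\tau_j^2\ge1/(2K)$ and*
$$\|\hat\Theta_j-\Theta_j\|_1\le32K^2s\lambda_j.$$

The second is a routine union bound.

**Lemma 2.2.** *Let Assumptions 1 and 3 hold, and let $\delta_n\le1$. There is a constant $c_0$, depending only on $K$, such that with probability at least $1-12/p$,*
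$$\varepsilon\le c_0\delta_n\quad\text{and}\quad\|\hat\mu-\mu\|_\infty\le c_0\delta_n.$$

We take tuning parameters of order $\delta_n$:
$$4Kc_0\,\delta_n\le\lambda_j\le c_1\delta_n\qquad(j=1,\dots,p),\tag{2.5}$$
where $c_1$ is any constant. They may depend on the data. Under Assumptions 1–3 and (2.5), for large $n$, Lemma 2.1 applies to every $j$ on the event of Lemma 2.2. Therefore
$$\Delta:=\max_j\|\hat\Theta_j-\Theta_j\|_1=O_p(s\delta_n).\tag{2.6}$$

Caner et al. (2017) write the tuning condition as $\lambda_j=O(\delta_n)$. The theorem they quote is stated for suitable $\lambda_j\asymp\delta_n$, and (2.5) spells out such a choice. Appendix B shows that the upper bound alone is not enough.

## 3 Large Portfolios Based on Nodewise Regression

### 3.1 Estimating the Optimal Variance

Define
$$A=1_p'\Theta1_p,\qquad B=1_p'\Theta\mu,\qquad D=\mu'\Theta\mu.$$
In this section, a hat on a portfolio quantity means that $(\Theta,\mu)$ is replaced by $(\hat\Theta,\hat\mu)$ throughout its formula.

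#### 3.1.1 Global Minimum Variance Portfolio

The minimum of $w'\Sigma w$ subject to $w'1_p=1$ is $\Phi_G=1/A$. It is attained at $w_u=\Theta1_p/A$. The following is the main theorem of Caner et al. (2017).

**Theorem 3.1.** *Under Assumptions 1–3 and (2.5),*
$$\left|\frac{\hat\Phi_G}{\Phi_G}-1\right|=O_p\left(s\sqrt{\log p/n}\right)=o_p(1).$$

**Remarks:**

1. Since $\Phi_G\le K/p$, we also have $|\hat\Phi_G-\Phi_G|=O_p(s\delta_n/p)$. This is their Corollary 3.1.

2. In the proof of Lemma 2.1, $h_j=1-\hat\tau_j^2/\tau_j^2$ with $\tau_j^2=1/\Theta_{jj}$, and $\|h\|_2\le4K\sqrt s\,\lambda_j$. So the rate $\sqrt s\,\delta_n$ for the residual variance, which the four-step proof needs as an input, is here a by-product.

3. Van de Geer et al. (2014) obtain (2.6) under the weaker condition $s\delta_n^2\to0$. Lemma 2.1 does not cover that larger range. Theorem 3.1 has no use for it, since its rate tends to zero only under Assumption 2.

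#### 3.1.2 Markowitz Portfolio

Now add the constraint $w'\mu=\rho_1$. The optimal weights and variance are
$$w^*=\frac{D-\rho_1B}{AD-B^2}\,\Theta1_p+\frac{\rho_1A-B}{AD-B^2}\,\Theta\mu,\qquad \Psi_{OPV}=\frac{A\rho_1^2-2B\rho_1+D}{AD-B^2}.$$
Following Caner et al. (2017), we assume for a constant $C_1>0$ that
$$p^{-2}(AD-B^2)\ge C_1\quad\text{and}\quad\rho_1=O(1).\tag{3.1}$$

**Theorem 3.2.** *Under Assumptions 1–3, (2.5) and (3.1),*
$$\left|\frac{\hat\Psi_{OPV}}{\Psi_{OPV}}-1\right|=O_p(s\delta_n)\quad\text{and}\quad|\hat\Psi_{OPV}-\Psi_{OPV}|=O_p(s\delta_n/p).$$

**Remark.** These are their Theorem 3.2 and Corollary 3.2. Their additional lower bound on $p^{-1}(A\rho_1^2-2B\rho_1+D)$ need not be assumed.

### 3.2 Estimating Gross Exposure and Risk

**Theorem 3.3.** *Under Assumptions 1–3 and (2.5),*
$$\|w_u\|_1=O(1),\qquad\|\hat w_u-w_u\|_1=O_p(s\delta_n),\qquad|\hat w_u'(\hat\Sigma-\Sigma)\hat w_u|=O_p(\delta_n).$$
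*If (3.1) also holds, the same three bounds hold for $w^*$ and $\hat w^*$.*

**Remarks:**

1. This implies Theorems 3.3–3.6 of Caner et al. (2017). Those results assume $s^{3/2}\delta_n\to0$ and give the rates $s^{3/2}\delta_n$ for the weights and $s\delta_n$ for the risk.

2. The gain comes from bounding $\|\Theta1_p\|_1$ by the largest eigenvalue of $\Theta$, rather than row by row. In particular, gross exposure cannot grow under these assumptions.

## 4 Conclusion

Ratio consistency of the nodewise portfolio variance follows from one lasso inequality, applied at the rescaled target $\hat\tau_j^2\Theta_j$, and one union bound. The residual variances need no separate analysis. Lemma 2.1 is deterministic, so carrying Theorem 3.1 to dependent or heavy-tailed returns requires only a bound on $\varepsilon$, with tuning and sparsity conditions to match.

## Appendix A

The first three proofs, together with (2.3) and (2.4), form the complete proof of the main theorem.

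**Proof of Lemma 2.1.** Write $\lambda=\lambda_j$ and $h=\hat C_j-\hat\tau_j^2\Theta_j$. By (2.4),
$$\hat\Sigma h=-\lambda z-\hat\tau_j^2(\hat\Sigma\Theta_j-e_j).\tag{A.1}$$
By (2.3), $0\le\hat\tau_j^2\le K+\varepsilon\le2K$. So the last term in (A.1) has sup norm at most $2K\varepsilon\le\lambda/2$.

Let $S$ be the support of $\Theta_j$, which contains $j$. For $k\notin S$ we have $h_k=\hat C_{jk}$, and hence $z_kh_k=|h_k|$. Thus
$$z'h\ge\|h\|_1-2\sum_{k\in S}|h_k|\ge\|h\|_1-2\sqrt s\,\|h\|_2.$$
Multiplying (A.1) by $h'$ now gives
$$h'\hat\Sigma h+\frac\lambda2\|h\|_1\le2\lambda\sqrt s\,\|h\|_2.\tag{A.2}$$

Both terms on the left are nonnegative. Therefore $\|h\|_1\le4\sqrt s\,\|h\|_2$, and
$$\frac{\|h\|_2^2}{K}\le h'\Sigma h\le h'\hat\Sigma h+\varepsilon\|h\|_1^2\le2\lambda\sqrt s\,\|h\|_2+16s\varepsilon\|h\|_2^2.$$
Since $16s\varepsilon\le4s\lambda/K\le1/(2K)$, we obtain
$$\|h\|_2\le4K\lambda\sqrt s\le\tfrac12,\qquad\|h\|_1\le16Ks\lambda.$$

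In particular $1-\hat\tau_j^2\Theta_{jj}=h_j\le1/2$. As $\Theta_{jj}\le K$, this gives $\hat\tau_j^2\ge1/(2K)$. Hence $\|\hat\Theta_j-\Theta_j\|_1=\|h\|_1/\hat\tau_j^2\le32K^2s\lambda$. **Q.E.D.**

**Proof of Lemma 2.2.** We use the following facts from Vershynin (2018, Sections 2.7–2.8). Products satisfy $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$, and centering increases a $\psi_1$ norm by at most an absolute factor. Bernstein's inequality states that, for independent mean zero $Y_t$ with $\|Y_t\|_{\psi_1}\le M$ and for $\eta>0$,
$$P\left(\Big|\frac1n\sum_{t=1}^nY_t\Big|>M\eta\right)\le2\exp\{-cn\min(\eta^2,\eta)\},$$
where $c>0$ is an absolute constant. For $\eta=\kappa\delta_n$ with $\kappa=\max(1,3/c)$, the right side is at most $2p^{-3}$.

Put $x_t=r_t-\mu$ and $\bar x=\hat\mu-\mu$. Let $u,v$ range over $e_1,\dots,e_p,\Theta_1,\dots,\Theta_p$, all of which have Euclidean norm at most $K$. Every entry of $\hat\Sigma-\Sigma$ and of $\hat\Sigma\Theta-I_p=(\hat\Sigma-\Sigma)\Theta$ has the form
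$$u'(\hat\Sigma-\Sigma)v=\frac1n\sum_{t=1}^n\left\{(u'x_t)(v'x_t)-u'\Sigma v\right\}-(u'\bar x)(v'\bar x).\tag{A.3}$$
Counting the $u'\bar x$, at most $6p^2$ averages occur here. Each has iid mean zero terms with $\psi_1$ norm at most some $M=M(K)$. So with probability at least $1-12/p$, all of them are at most $M\kappa\delta_n$ in absolute value. Take $c_0=M\kappa+(M\kappa)^2$. **Q.E.D.**

**Proof of Theorem 3.1.** We have $|\hat A-A|\le\sum_j\|\hat\Theta_j-\Theta_j\|_1\le p\Delta$ and $A\ge p/K$. So $|\hat A/A-1|\le K\Delta$. By (2.6), $K\Delta\le1/2$ with probability tending to one, and then
$$|\hat\Phi_G/\Phi_G-1|=|A/\hat A-1|\le2K\Delta=O_p(s\delta_n).$$
**Q.E.D.**

**Proof of Theorems 3.2 and 3.3.** For every $x\in\mathbb R^p$,
$$\|\Theta x\|_1\le\sqrt p\,K\|x\|_2\le Kp\|x\|_\infty,\qquad\|(\hat\Theta-\Theta)x\|_1\le p\Delta\|x\|_\infty.\tag{A.4}$$
Put $f=\Theta1_p/p$ and $g=\Theta\mu/p$, with estimates $\hat f=\hat\Theta1_p/p$ and $\hat g=\hat\Theta\hat\mu/p$. We have $p(\hat g-g)=(\hat\Theta-\Theta)\hat\mu+\Theta(\hat\mu-\mu)$. So (A.4), (2.6) and Lemma 2.2 give
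$$\|f\|_1+\|g\|_1=O(1),\qquad\|\hat f-f\|_1+\|\hat g-g\|_1=O_p(s\delta_n).\tag{A.5}$$
Let
$$q=(a,b,d)=(A,B,D)/p=(1_p'f,\ 1_p'g,\ \mu'g).$$
By (A.5), Lemma 2.2 and Hölder's inequality, $q$ is bounded and $\hat q-q=O_p(s\delta_n)$. In these variables,
$$w_u=f/a,\qquad w^*=\alpha f+\beta g,\qquad p\Psi_{OPV}=\alpha+\rho_1\beta,\tag{A.6}$$
where
$$\alpha=\frac{d-\rho_1b}{ad-b^2},\qquad\beta=\frac{\rho_1a-b}{ad-b^2}.$$
The same formulas hold with hats.

We have $a\ge1/K$, and under (3.1) also $ad-b^2\ge C_1$. With probability tending to one, these denominators stay above half of their lower bounds on the segment from $q$ to $\hat q$. By the mean value theorem, $1/\hat a-1/a=O_p(s\delta_n)$. Likewise, under (3.1), $\alpha$ and $\beta$ are bounded and are estimated with error $O_p(s\delta_n)$.

The bounds on the weights and on $|\hat\Psi_{OPV}-\Psi_{OPV}|$ now follow from (A.5) and (A.6). Adding a constraint cannot lower a minimum, so $\Psi_{OPV}\ge\Phi_G\ge1/(Kp)$. This gives the ratio bound. Finally, as in Fan et al. (2012), either estimated weight vector $\hat w$ satisfies
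$$|\hat w'(\hat\Sigma-\Sigma)\hat w|\le\varepsilon\|\hat w\|_1^2=O_p(\delta_n).$$
**Q.E.D.**

## Appendix B

**Bounded $p$.** Suppose that $p\ge2$ stays bounded. By (A.3) and Chebyshev's inequality, $\varepsilon$ and $\|\hat\mu-\mu\|_\infty$ are $O_p(n^{-1/2})$. In the proof of Lemma 2.1, take $S=\{1,\dots,p\}$ and replace $s$ by $p$. Also replace $\lambda_j$ by $\bar\lambda=\max(\lambda_j,4K\varepsilon)$ and $z$ by $\lambda_jz/\bar\lambda$. This is allowed because the sign property of $z$ was used only outside $S$.

With probability tending to one, $\bar\lambda\le1/(8Kp)$, and the proof gives $\|\hat\Theta_j-\Theta_j\|_1\le32K^2p\bar\lambda$. So (2.6) holds, and the remaining proofs are unchanged. Arbitrary sequences $p=p_n\ge2$ follow by passing to subsequences on which $p$ is bounded or tends to infinity.

**A lower bound on the tuning parameters is necessary.** Let $p=n$ and $r_t\sim N(0,\Sigma)$, for any $\Sigma$ satisfying Assumptions 2 and 3. Fix $n\geq2$, and fix deterministic $\lambda_2,\dots,\lambda_p$ as in (2.5).

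Almost surely $\hat\Sigma$ has rank $p-1$. Its null space is the image under $\Sigma^{-1/2}$ of a uniformly distributed line. So it is almost surely spanned by a vector $v$ with $v_1=1$ and $1_p'v\ne0$. Comparing with the coefficients of $v$ in (2.1) gives
$$(\hat C_1-v)'\hat\Sigma(\hat C_1-v)=\hat C_1'\hat\Sigma\hat C_1\le\hat\tau_1^2\le2\lambda_1\|v\|_1.$$
The matrix $\hat\Sigma$ is positive definite on vectors with first coordinate zero. Hence, as $\lambda_1\downarrow0$, we have $\hat C_1\to v$ and $0<\hat\tau_1^2\to0$. Thus $|1_p'\hat\Theta_1|\to\infty$ while the other rows stay fixed, and $\hat\Phi_G\to0$ almost surely.

For each $n$ we can therefore choose a deterministic $\lambda_1\in(0,\delta_n]$ with $P(|\hat\Phi_G/\Phi_G|>1/n)<1/n$. All tuning parameters are then positive and $O(\delta_n)$, yet the variance ratio tends to zero in probability.
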